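\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Mass destruction in optimal partial transport\\ between random point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal partial transport (OPT) compares point clouds while discarding points at a price $\lambda$ each, and it is used to separate signal from noise. However, it also discards points from two clean samples of the same distribution. In this paper, we determine how many, for two samples of $N$ uniform points in $[0,1]^d$, and show that dimension four is critical. In terms of $\Lambda=\lambda N^{2/d}$, the expected destroyed fraction is asymptotic to $a_d\Lambda^{-d/(4-d)}$ for $d\le3$ and equals $\exp(-\Theta(\Lambda^{d/2}))$ for $d\ge5$. For $d=4$ it lies between $e^{-C\Lambda}$ and $Ce^{-c\Lambda^{1/3}}$. In the plane, the expected number of destroyed points is asymptotic to $1/(2\pi\lambda)$ throughout the range $1/N\ll\lambda\ll1/\sqrt N$. The proof derives a linear equation for the dual potentials, which for $d\le 3$ becomes a double obstacle problem driven by white noise. We also locate the smallest $\lambda$ at which nothing is destroyed, and prove that the Linear optimal partial transport (LOPT) embedding recovers the OPT distance between planar samples with vanishing relative error.
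\end{abstract}

\section{Introduction}

Optimal transport (OT) is a standard tool for comparing point clouds in machine learning and imaging. It has to move every point, outliers included. Optimal partial transport (OPT) \cite{CM,Fig} removes this obligation by allowing a point to be destroyed or created at a price $\lambda$. The transported mass is then read as signal, and the rest as noise. Bai et al.\ \cite{LOPT} built on this reading when they extended Linear optimal transport \cite{Wang} to the LOPT embedding, which represents each cloud by its partial transport from a common reference. In their experiments on sampled clouds, the accuracy of the embedding depends on $\lambda$.

Before destroyed mass can be read as noise, one has to know how much is destroyed when there is no noise. Between two independent samples of one distribution, every unmatched point is a false alarm. The same points are lost to the LOPT embedding and are charged by its discrepancy. Since OPT moves mass over distances up to $\sqrt{2\lambda}$, one might expect destruction to stop soon after $\sqrt\lambda$ exceeds the typical matching distance. This fails in low dimension. In the plane that distance is about $\sqrt{\log N/N}$, yet we will see that points are destroyed until $\sqrt\lambda$ reaches $N^{-1/4}$.

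Earlier work on Euclidean samples mostly concerns the transport cost. For balanced matching, its order goes back to \cite{AKT}. The linearization proposed in \cite{CLPS} led to the exact constant in the plane \cite{AST}, and the limit exists for $d\geq 3$ \cite{GT}. Quantitative linearizations of the optimal map were obtained in \cite{AGT,GHO}. Recently, \cite{FM,Feng} determined the fluctuations of the cost between a sample and the uniform measure on the torus, where dimension four is also critical. For OPT, the closest work we know is \cite{SHSM}, which bounds the empirical cost for general distributions with sharp dependence on the penalty. A cost estimate controls the number $U_\lambda$ of destroyed points through $2\lambda U_\lambda\le OPT_\lambda$, but this route cannot bound the destroyed fraction below order $1/\Lambda$. Penalized matching has been analyzed precisely in the mean-field model \cite{Was}, which has no spatial structure.

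\textbf{Contributions:} We determine the destroyed fraction asymptotically for $d\le3$, with an explicit constant for $d=2$, and up to the constant in the exponent for $d\ge5$. For $d=4$ our bounds do not match, but they separate this dimension from both other regimes. The main tool is a linear equation for the dual potentials of the discrete problem, valid at every scale above $\sqrt\lambda$. We obtain it by perturbing the clouds in two different ways that have the same law. The idea of combining an invariance in law with concentration of the optimal value comes from the work of Dembin, Elboim, Hadas and Peled on minimal surfaces in random environment \cite{DEHP}. Finally, we prove that LOPT is asymptotically exact for uniform samples in the plane.

\textbf{Organization:} Section \ref{sec:back} reviews OPT and LOPT for point clouds. Section \ref{sec:main} states the main theorems and the estimates behind them. Section \ref{sec:app} gives the applications. All proofs are in the appendix.

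\section{Background: OPT and LOPT}\label{sec:back}

\subsection{OPT in the Discrete Setting}
Let $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_N)$ be clouds in $\Omega=[0,1]^d$, identified with the measures $\sum_i\delta_{X_i}$ and $\sum_i\delta_{Y_i}$. The OPT problem is a linear program with integral vertices, so
\begin{equation}\label{eq:opt}
OPT_\lambda(X,Y)=\min_M\Big\{\sum_{(x,y)\in M}|x-y|^2+2\lambda(N-\#M)\Big\},
\end{equation}
where $M$ runs over partial matchings of $X$ with $Y$. Throughout, all points are independent and uniform in $\Omega$. The minimizer $M$ is then almost surely unique. The unmatched points of $X$ are \textbf{destroyed} and those of $Y$ are \textbf{created}. There are $U_\lambda=N-\#M$ of each.

The function $\lambda\mapsto OPT_\lambda$ is concave with slope $2U_\lambda$, so $U_\lambda$ is non-increasing. Moving one point changes $OPT_\lambda$ by at most $2\lambda$, because that point and its partner can be left unmatched.

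\subsection{Dual Potentials}
We use the following form of the duality for OPT \cite{CM,SOPT}.

\begin{lemma}\label{lem:dual}
There are $3\sqrt\lambda$-Lipschitz functions $f,g:\Omega\to[-\lambda,\lambda]$ such that $f(x)-g(y)\le|x-y|^2$ for all $x,y$, with equality on $M$, and such that $f=\lambda$ at destroyed points and $g=-\lambda$ at created points. Consequently, matched points are at distance at most $\sqrt{2\lambda}$, and
\begin{equation}\label{eq:weakdual}
OPT_\lambda(X',Y')\ge\int f\,dX'-\int g\,dY'
\end{equation}
for all clouds $X',Y'$, with equality for $(X,Y)$.
\end{lemma}

\subsection{LOPT in the Discrete Setting}
Let $X$ be a reference and $Y^1,Y^2$ two targets. In the optimal matching of $X$ with $Y^j$, let $A^j$ index the matched points of $X$, and let $U^j=N-\#A^j$. Let $u^j_i$ be the vector from $X_i$ to its partner, with $u^j_i=0$ for $i\notin A^j$. The \textbf{LOPT discrepancy} of \cite{LOPT} is
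\[
LOPT_{X,\lambda}(Y^1,Y^2)=\sum_{i\in A^1\cap A^2}\min(|u_i^1-u_i^2|^2,2\lambda)+\lambda\big(\#(A^1\triangle A^2)+U^1+U^2\big).
\]
This is the cost of the matching obtained by composing the two matchings through $X$ and dropping the pairs longer than $\sqrt{2\lambda}$. Hence $LOPT_{X,\lambda}\ge OPT_\lambda$.

\section{Mass Destruction between Random Point Clouds}\label{sec:main}

\subsection{The Destroyed Fraction}
Put $\Lambda=\lambda N^{2/d}$ and $\theta=\E U_\lambda/N$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$.

\begin{theorem}\label{thm:main}
Let $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] If $d\le3$ and $\lambda\le cN^{-1/2}$, then $c\Lambda^{-d/(4-d)}\le\theta\le C\Lambda^{-d/(4-d)}$. Moreover, there is $a_d\in(0,\infty)$ such that
\[
\theta\,\Lambda^{d/(4-d)}\to a_d\qquad\text{whenever }\Lambda\to\infty\text{ and }\lambda\sqrt N\to0,
\]
and $a_2=1/(2\pi)$.
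\item[(b)] If $d=4$, then $\theta\le Ce^{-c\Lambda^{1/3}}$. If also $\Lambda\le c\log N$, then $\theta\ge e^{-C\Lambda}$.
\item[(c)] If $d\ge5$ and $\lambda\le c$, then $e^{-C\Lambda^{d/2}}\le\theta\le Ce^{-c\Lambda^{d/2}}$.
\end{enumerate}
\end{theorem}

In the regime of (a), $\E U_\lambda$ is therefore asymptotic to
\[
a_1(N/\lambda)^{1/3}\quad(d=1),\qquad \frac1{2\pi\lambda}\quad(d=2),\qquad \frac{a_3}{N\lambda^3}\quad(d=3).
\]
Let $\lambda_*$ be the smallest penalty for which a perfect matching solves \eqref{eq:opt}.

\begin{theorem}\label{thm:threshold}
If $d\le3$, then $\Pp(\sqrt N\lambda_*>t)\le Ce^{-ct^2}$ for all $t>0$, and
\[
\lim_{t\to0}\limsup_{N\to\infty}\Pp(\sqrt N\lambda_*<t)=0.
\]
If $d\ge4$, then with probability tending to one as $N\to\infty$,
\begin{align*}
c\,N^{-1/2}\log N&\le\lambda_*\le C\,N^{-1/2}\log^3N&&(d=4),\\
c\,(\log N/N)^{2/d}&\le\lambda_*\le C\,(\log N/N)^{2/d}&&(d\ge5).
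\end{align*}
\end{theorem}

\subsection{A Linear Equation for the Potentials}
In the rest of this section we dilate $\Omega$ by $n=N^{1/d}$. The clouds then have unit density in $Q=[0,n]^d$, and the penalty is $\Lambda$. We assume $1\le\Lambda\le dn^2$, since a larger penalty destroys nothing.

Let $\nu_X,\nu_Y$ be the counting measures of the destroyed and created points, and put
\[
\sigma=\nu_X-\nu_Y,\qquad F=(f+g)/2.
\]
We extend all functions, measures and matchings to $\R^d$ by repeated reflection in the faces of $Q$. The pointwise properties in Lemma \ref{lem:dual} persist. We write $\ip\phi\mu=\int_{\R^d}\phi\,d\mu$.

Formally, a matched pair has $x-y\approx\nabla F/2$, and conservation of mass suggests
\begin{equation}\label{eq:formal}
-\tfrac12\Delta F=X-Y-\sigma,\qquad |F|\le\Lambda,
\end{equation}
with $\nu_X$ and $\nu_Y$ carried by the sets where $F=\Lambda$ and $F=-\Lambda$. This is the ansatz of \cite{CLPS} with two obstacles. Without them, white noise makes $F$ fluctuate by $s^{2-d/2}$ at scale $s$, as for the random-field surfaces of \cite{DHP}. For $d\le3$ the obstacles are thus reached at the scale
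\[
L=\Lambda^{2/(4-d)}.
\]
The difficulty is that displacements are as large as the spacing between points, so \eqref{eq:formal} has errors of order one. We have to show that they cancel.

Fix a smooth radial probability density $P$ that is positive exactly on the open unit ball. Put $P_r=r^{-d}P(\cdot/r)$ and $h_r=P_r*h$ for a function $h$. With $\psi(x)=\int_{|x|}^\infty tP(t)\,dt$, define
\[
\eta_{r,R}(x)=\int_r^Rs^{2-d}\,\psi(x/s)\,\frac{ds}s .
\]
This function is smooth, non-negative and supported in $B_R(0)$, and $-\Delta\eta_{r,R}=P_r-P_R$. Let $\beta=d/(2d+4)$.

\begin{proposition}\label{pro:eq}
Let $\sqrt\Lambda\le r<R\le4dn$, with $R=2r$ if $d\le4$. Let $z\in\R^d$, $\eta=\eta_{r,R}(\cdot-z)$, $0<\kappa\le cr^2/\Lambda$ and $u=\kappa\Lambda r^{d-2}R^{-d/2}$. With probability at least $1-Ce^{-u^2}$, we have $|\ip\eta{X-Y}|\le C\Lambda\kappa$ and
\begin{equation}\label{eq:lin}
\Big|\tfrac12(F_r-F_R)(z)-\ip\eta{X-Y-\sigma}\Big|\le C\Lambda\Big(\sqrt\kappa+\Lambda^{-\beta}+\frac{\sqrt\Lambda}r\Big).
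\end{equation}
\end{proposition}

At the scale $\sqrt\Lambda$ the problem is nonlinear, and we use a Liouville theorem instead.

\begin{lemma}\label{lem:flat}
For $\varepsilon>0$ and $A\ge1$ there are $C,c>0$ such that, for each $z$, with probability at least $1-Ce^{-c\Lambda^{d/2}}$ all values of $f$ and $g$ on $B_{A\sqrt\Lambda}(z)$ lie in one interval of length $\varepsilon\Lambda$.
\end{lemma}

\subsection{Separation of Destroyed and Created Mass}
Summing \eqref{eq:lin} over scales relates the potentials at a point to their averages. Define
\[
I(s)=\begin{cases}\Lambda^2s^{d-4}=(L/s)^{4-d}&d\le3,\\ \Lambda^{1/3}&d=4,\\ \Lambda^{d/2}&d\ge5.\end{cases}
\]
For $d\geq4$ we simply write $I$.

\begin{proposition}\label{pro:chain}
For $\varepsilon>0$ there are $C,c>0$ with the following property. Let $z\in\R^d$ and $\sqrt\Lambda\le s\le4dn$, with $s\le e^{cI}$ if $d\ge4$. With probability at least $1-Ce^{-cI(s)}$, for every $x\in B_s(z)$ there is $G_x\ge0$, supported in $B_{1.1s}(x)$, such that
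\[
|h(x)-F_s(x)+2\ip{G_x}\sigma|\le\varepsilon\Lambda\qquad\text{for }h=f,g.
\]
If $d\le3$, then $G_x(y)\le C_d\sum_r r^{2-d}\mathbf 1_{\{|x-y|\le3r\}}$, where the sum is over $r=2^{-k}s\ge\sqrt\Lambda$, $k\geq1$.
\end{proposition}

In particular, $F_s$ is close to $\Lambda$ at a destroyed point that has no created point nearby. This keeps the two kinds of points far apart.

\begin{proposition}\label{pro:sep}
Let $\sqrt\Lambda\le R\le2dn$, with $R\le e^{cI}$ if $d\ge4$. The probability that $B_R(z)$ contains both a destroyed and a created point is at most $Ce^{-cI(R)}$.
\end{proposition}

Where only one kind is present, $\sigma$ has a sign and \eqref{eq:lin} bounds its mass. This gives the upper bounds in Theorem \ref{thm:main}.

\subsection{The Scaling Limit}
For $d\le3$, zoom out by $L$ around a uniform point of $Q$, and divide potentials by $\Lambda$ and measures by $L^{d/2}$. We show in Appendix \ref{app:limit} that every subsequential limit is a stationary solution of
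\begin{equation}\label{eq:obstacle}
-\tfrac12\Delta\hat F=\xi-\alpha^++\alpha^-,\qquad|\hat F|\le1.
\end{equation}
Here $\xi$ is white noise of variance $2$, and the measures $\alpha^\pm\geq0$ live on the contact sets $\{\hat F=\pm1\}$ in the mollified sense \eqref{eq:compl}. We also show that $\xi$ determines $\alpha^+-\alpha^-$. The constant $a_d$ is the intensity of $\alpha^+$.

\section{Applications}\label{sec:app}

\textbf{Approximation of OPT Distance:} The approximation experiment of \cite{LOPT} measures the relative error between LOPT and OPT for sampled planar clouds. This is delicate for samples of one distribution, since the whole distance then comes from sampling fluctuations. We return to the original units.

\begin{theorem}\label{thm:lopt}
Let $d=2$, let $X,Y^1,Y^2$ be independent uniform clouds, and suppose that $T=\min(N\lambda,\sqrt N)\to\infty$. Then
\[
\E\,OPT_\lambda(Y^1,Y^2)\sim\E\,LOPT_{X,\lambda}(Y^1,Y^2)\sim\frac{\log T}\pi,
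\]
and $LOPT_{X,\lambda}(Y^1,Y^2)/OPT_\lambda(Y^1,Y^2)\to1$ in probability.
\end{theorem}

The proof follows the linearization of \cite{AST,AGT}, which treat balanced transport.

\textbf{Outlier Removal:} Add to $Y$ finitely many outliers at distance at least $\delta$ from $\Omega$. The usual way to guarantee that OPT rejects them is to take $\lambda<\delta^2/2$. The optimal matching is then that of the clean clouds, so all clean points are kept only if $\lambda\ge\lambda_*$. By Theorem \ref{thm:threshold}, the smallest gap $\delta$ for which this rule separates signal from noise exactly is of order $N^{-1/4}$ for $d\le3$, and of order $(\log N/N)^{1/d}$ for $d\ge5$.

\textbf{Balanced Matching:} For $\lambda>\lambda_*$, OPT and OT have the same solution. Hence the quadratic matching problem has dual potentials bounded by $\lambda_*$, and its edges have length at most $\sqrt{2\lambda_*}$. For $d\ge5$, the longest edge is therefore $O((\log N/N)^{1/d})$ with probability tending to one. This is the best order that any perfect matching can achieve \cite{SY}.

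\section{Summary}
We determined how much mass OPT destroys between two clean uniform samples. The destroyed fraction decays as a power of the penalty below dimension four, with a limit governed by a double obstacle problem, and at least exponentially above dimension four. We also showed that LOPT is asymptotically exact for such samples in the plane. Dimension four is not settled: we expect the lower bounds there to be sharp, but do not prove it. The values of $a_1$ and $a_3$, and the extension to non-uniform densities, are also left open.

\newpage
\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Notation}
From Appendix \ref{app:eq} on, we use the dilated units. The Bernstein, McDiarmid and Efron--Stein inequalities can be found in \cite{BLM}.
\begin{itemize}
\item $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The volume of a set $A$ is $|A|$.
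\item $\omega=(X,Y)$, and $\Cost(\omega)$ or $\Cost_\Lambda(\omega)$ is its optimal cost.
\item $\Gamma$ is the group generated by the reflections in the faces of $Q$, and $\phi^\flat=\sum_{\gamma\in\Gamma}\phi\circ\gamma$. Thus $\ip\phi X=\int_Q\phi^\flat\,dX$. For $x,z\in Q$ we have $|\gamma x-z|\ge|x-z|$.
\item All our balls have radius $O(n)$, so they meet $O(1)$ copies of $Q$. For $\phi$ supported in such a ball, Bernstein's inequality gives, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:bern}
\Big|\ip\phi X-\int\phi\Big|\lesssim u\|\phi\|_2+u^2\|\phi\|_\infty .
\end{equation}
In particular, $X(B_s(z))\lesssim s^d$ with probability at least $1-2e^{-s^d}$.
\item Let $x,z\in Q$, $\eta=\eta_{r,R}(\cdot-z)$ and $w(x)=r+|x-z|$. If $R=2r$ or $d\ge3$, the definition of $\eta_{r,R}$ gives
\begin{equation}\label{eq:der}
|D^k\eta^\flat(x)|\lesssim w(x)^{2-d-k}\,\mathbf 1_{\{|x-z|\le R\}},\qquad 0\le k\le3 .
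\end{equation}
\end{itemize}

\section{Proof of Lemma \ref{lem:dual}}
Linear programming duality gives $a_i\le\lambda$ and $b_j\ge-\lambda$ with $a_i-b_j\le|X_i-Y_j|^2$ and $\sum a_i-\sum b_j=OPT_\lambda$. We take the solution of least norm, so that the choice is measurable. Put
\[
g(y)=\max\Big(-\lambda,\max_i\,(a_i-|X_i-y|^2)\Big),\qquad f(x)=\min\Big(\lambda,\min_{y\in\Omega}\,(g(y)+|x-y|^2)\Big).
\]
Both functions take values in $[-\lambda,\lambda]$. Because of the truncation, only distances up to $\sqrt{2\lambda}$ matter, so both are $2\sqrt{2\lambda}$-Lipschitz. Summing $f(x)-g(y)\le|x-y|^2$, $f\le\lambda$ and $-g\le\lambda$ along any partial matching gives \eqref{eq:weakdual}. Since $f(X_i)\ge a_i$ and $g(Y_j)\le b_j$, equality holds for $(X,Y)$. Each inequality summed along $M$ is therefore an equality.\qed

\section{Proof of Proposition \ref{pro:eq}}\label{app:eq}
By symmetry we may take $z\in Q$. In the steps below, $\eta$, $P_r$ and $P_R$ stand for the kernels centered at $z$ and folded by $\flat$. They are functions on $Q$, supported in $B=Q\cap B_R(z)$, and $P_r,P_R$ have integral one. The hypothesis on $\kappa$ gives $u\le cr^{d/2}$.

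\subsection{Sampling estimates}
The following three estimates hold with probability at least $1-Ce^{-u^2}$.

First, by a union bound over dyadic radii,
\begin{equation}\label{eq:counts}
X(B_s(z))+Y(B_s(z))\lesssim s^d\qquad\text{for }r\le s\le4R.
\end{equation}

Second, $\|\eta\|_2\lesssim r^{2-d/2}$ by \eqref{eq:der}, because $R=2r$ or $d\ge5$. So \eqref{eq:bern} gives $|\ip\eta{X-Y}|\lesssim ur^{2-d/2}\le\Lambda\kappa$.

Third, let $\mathcal D$ be the supremum of $|\int_QP_s\phi\,dZ-\int_QP_s\phi\,dx|$ over $s\in\{r,R\}$, $Z\in\{X,Y\}$ and all $3\sqrt\Lambda$-Lipschitz $\phi$ with $|\phi|\le2\Lambda$. We claim that
\begin{equation}\label{eq:disc}
\mathcal D\lesssim\Lambda(\Lambda^{-\beta}+ur^{-d/2}).
\end{equation}
Split $Q$ into cubes $q$ of side $\ell\asymp\Lambda^{1/(d+2)}$. Only $k\lesssim(s/\ell)^d$ of them meet $B_s(z)$. Apply \eqref{eq:bern} to each of the $2^k$ functions $\sum_q\pm\mathbf 1_q$, with $u^2+k$ in place of $u^2$. This gives
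\[
\sum_q\big|Z(q)-|q|\big|\lesssim s^d\ell^{-d/2}+us^{d/2}.
\]
The function $P_s\phi$ is $O(\Lambda s^{-d})$ and has Lipschitz constant $O(\sqrt\Lambda s^{-d})$. Replacing it by a constant on each cube bounds the difference by $C(\sqrt\Lambda\,\ell+\Lambda\ell^{-d/2}+\Lambda us^{-d/2})$, which proves \eqref{eq:disc}.

\subsection{Two perturbations with the same law}
For $|t|\le cr^d$ put $p_t=1+t(P_r-P_R)/4\ge1/2$. We produce clouds with densities $p_t$ and $p_{-t}$ in two ways.

\emph{Deformation.} Let $\Phi_t$ be the flow of $v_t=\nabla\eta/(4p_t)$ started at time $0$. By symmetry it preserves $Q$, and it fixes $Q\setminus B$ pointwise. Since $\partial_tp_t+\nabla\cdot(p_tv_t)=0$, it pushes Lebesgue measure to $p_t$. Put $\omega'=(\Phi_tX,\Phi_{-t}Y)$.

\emph{Resampling.} For $t>0$, independently replace each $X_i$, with probability $tP_R(X_i)/4$, by a fresh sample from $P_r$. Replace each $Y_j$, with probability $tP_r(Y_j)/4$, by a fresh sample from $P_R$. For $t<0$, use $|t|$ and exchange $r$ and $R$. Call the result $\omega''$, and put $H=\E[\Cost(\omega'')\mid\omega]$.

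Both operations keep the points of $B$ in $B$ and leave the others fixed. Condition on which points lie in $B$ and on the positions of the others. Then $\omega'$ and $\omega''$ have the same conditional law, so $H-\Cost(\omega')$ has conditional mean zero. It changes by at most $4\Lambda$ when one point moves. By McDiarmid's inequality and \eqref{eq:counts}, with probability at least $1-Ce^{-u^2}$,
\begin{equation}\label{eq:conc}
|H-\Cost(\omega')|\lesssim\Lambda uR^{d/2}.
\end{equation}

\subsection{Upper bound for the deformation}
By \eqref{eq:der}, the flow moves $x$ by $O(|t|w^{1-d})$, which is at most $w/10$ if $c$ is small. Since $|D^2\eta|\lesssim w^{-d}$ and $|p_t-1|\lesssim|t|w^{-d}$,
\[
\Phi_t(x)=x+\tfrac t4\nabla\eta(x)+O(t^2w^{1-2d}).
\]
A pair $(x,y)\in M$ has $|x-y|\le\sqrt{2\Lambda}\le\sqrt2\,r$, so $w\asymp w(x)$ on the segment $[x,y]$. Hence
\begin{align*}
|\Phi_tx-\Phi_{-t}y|^2-|x-y|^2&=t\,(x-y)\cdot\frac{\nabla\eta(x)+\nabla\eta(y)}2+O(t^2w^{2-2d})\\
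&=t\,(\eta(x)-\eta(y))+O\big(|t|\Lambda^{3/2}w^{-d-1}+t^2w^{2-2d}\big).
\end{align*}
The second line is the trapezoid rule, whose error is of third order. Only pairs with $|x-z|\le3R$ are affected. Use $M$ as a competitor for $\omega'$, and sum the errors over dyadic shells with \eqref{eq:counts}. We obtain
\begin{equation}\label{eq:up}
\Cost(\omega')\le\Cost(\omega)+t\ip\eta{X-Y-\sigma}+C\big(|t|\Lambda^{3/2}/r+t^2r^{2-d}\big).
\end{equation}

\subsection{Lower bound for the resampling}
Apply \eqref{eq:weakdual} to $\omega''$ with the potentials of $\omega$. For $t>0$,
\[
H-\Cost(\omega)\ge\frac t4\sum_iP_R(X_i)\big(f_r(z)-f(X_i)\big)+\frac t4\sum_jP_r(Y_j)\big(g(Y_j)-g_R(z)\big).
\]
Replacing the sums by integrals gives
\begin{equation}\label{eq:low}
H\ge\Cost(\omega)+\tfrac t2(F_r-F_R)(z)-C|t|\mathcal D .
\end{equation}
The same computation gives \eqref{eq:low} for $t<0$.

\subsection{Conclusion}
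Let $\mathcal E$ be the expression inside the absolute value in \eqref{eq:lin}. By \eqref{eq:up} and \eqref{eq:low}, on the event \eqref{eq:counts},
\begin{equation}\label{eq:key}
t\,\mathcal E\le C|t|\big(\mathcal D+\Lambda^{3/2}/r\big)+Ct^2r^{2-d}+|H-\Cost(\omega')|.
\end{equation}
Take $t=\pm\Lambda\sqrt\kappa\,r^{d-2}$, which is admissible because $\kappa\le cr^2/\Lambda$ and $r\geq\sqrt\Lambda$. After division by $|t|$, the last two terms are $O(\Lambda\sqrt\kappa)$ by \eqref{eq:conc}. In \eqref{eq:disc} we have $ur^{-d/2}\le\kappa\Lambda/r^2\le\sqrt\kappa$. This proves \eqref{eq:lin}.\qed

\section{Proof of Lemma \ref{lem:flat}}
Center at $z$. Divide lengths by $\sqrt\Lambda$, potentials by $\Lambda$ and masses by $\Lambda^{d/2}$. Call a configuration $\delta$-regular if both clouds give each cube of the grid $\delta\mathbb Z^d$ inside $B_{1/\delta}$ a mass within a factor $1\pm\delta$ of its volume. By \eqref{eq:bern}, this fails with probability at most $C_\delta e^{-c_\delta\Lambda^{d/2}}$. It suffices to show that $\delta$-regularity implies the conclusion when $\delta$ is small.

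Otherwise there are counterexamples with $\delta\to0$. Along a subsequence, the potentials converge locally uniformly to functions $f,g$ with values in $[-1,1]$. The matchings and the unmatched points converge vaguely to a plan $\Pi$ and measures $\nu_0,\nu_1$. Displacements are bounded by $\sqrt2$, so the marginals of $\Pi$ are $dx-\nu_0$ and $dy-\nu_1$. Moreover, $f(x)-g(y)\le|x-y|^2$, with equality on $\supp\Pi$. Also $f=1$ on $\supp\nu_0$ and $g=-1$ on $\supp\nu_1$.

On $S=\supp\nu_0$ we have $g\ge f=1$, so $\nu_1(S)=0$. If $(x,y)\in\supp\Pi$ and $y\in S$, then $1\ge f(x)=1+|x-y|^2$, so $x=y$. Thus the first marginal of $\Pi$ dominates Lebesgue measure on $S$, and $\nu_0=0$. In the same way, $\nu_1=0$.

Every $x$ now occurs in a pair of $\supp\Pi$, so $f(x)=\min_y(g(y)+|x-y|^2)$. Hence $V(x)=(|x|^2-f(x))/2$ is convex, and $y\in\partial V(x)$ on $\supp\Pi$. Almost every $y$ belongs to at most one set $\partial V(x)$. Since both marginals of $\Pi$ are Lebesgue measure, $|\partial V(E)|=|E|$ for all Borel sets $E$.

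The J\"orgens--Calabi--Pogorelov theorem states that a convex Alexandrov solution of $\det D^2V=1$ on $\R^d$ is a quadratic polynomial \cite[Section 4.3]{FigMA}. So the bounded function $f$ is constant. Then $\Pi$ lies on the diagonal and $g=f$. This contradicts the choice of the sequence.\qed

\section{Proof of Proposition \ref{pro:chain}}
We may assume that $I(s)$ exceeds any constant depending on $\varepsilon$. Since $I(s)\le\Lambda^{d/2}$, the same is then true of $\Lambda$. For $d\le3$ we also have $s\le L\le\Lambda^2$. We fix a large $A$ and a small $\delta$, both depending on $\varepsilon$, and choose $c$ last.

Apply Lemma \ref{lem:flat} around $O(s^d)$ centers. Outside an event of probability $Ce^{-cI(s)}$,
\begin{equation}\label{eq:start}
|h(x)-F_r(x)|\le\varepsilon\Lambda/2\qquad\text{for }x\in B_s(z),\ r\le2A\sqrt\Lambda,\ h=f,g.
\end{equation}
If $s\le2A\sqrt\Lambda$, take $G_x=0$.

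Otherwise define scales $r_0<\dots<r_m=s$ downward from $s$ by the rules below, stopping at the first one that is at most $2A\sqrt\Lambda$. Write $b_k=r_k/(A\sqrt\Lambda)$. Let $u_k$ be the value of $u$ that Proposition \ref{pro:eq} assigns to $(r_k,r_{k+1},\kappa_k)$.
\begin{itemize}
\item For $d\le3$, take $r_{k+1}=2r_k$ and $\kappa_k=\delta(r_k/s)^{1/4}$. Then $m\lesssim\log\Lambda$ and $u_k^2\gtrsim\delta^2I(s)(s/r_k)^{1/2}$.
\item For $d=4$, take $r_{k+1}=2r_k$ and $\kappa_k=\delta\Lambda^{-2/3}$. Then $m\lesssim\log s\le c\Lambda^{1/3}$ and $u_k^2\gtrsim\delta^2\Lambda^{2/3}$. Here $\beta=1/3$.
\item For $d\ge5$, take $b_{k+1}=b_k^{1+1/(2d)}$ and $\kappa_k=\delta b_k^{-1/4}$. Then $m\lesssim\log\Lambda$ and $u_k=\delta\Lambda^{d/4}A^{d/2-2}b_k^{(d-5)/2}\ge\delta\Lambda^{d/4}$.
\end{itemize}
In each case $r_0>A\sqrt\Lambda$, and the scales grow at least geometrically. Hence $\sum\sqrt{\kappa_k}\lesssim\sqrt\delta$ and $\sum\sqrt\Lambda/r_k\lesssim1/A$. Also, $m\Lambda^{-\beta}$ is as small as we wish.

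For each $k<m$, choose a $\delta r_k^2/s$-net of $B_s(z)$ with at most $C_\delta(s/r_k)^{2d}$ points. Apply Proposition \ref{pro:eq} at each of them. The total probability of failure is at most
\[
C\sum_k(s/r_k)^{2d}e^{-u_k^2}\le Ce^{-cI(s)}.
\]
Given $x$, let $x_k$ be a nearest point of the $k$th net, and put
\[
G_x=\sum_{k<m}\eta_{r_k,r_{k+1}}(\cdot-x_k).
\]
This function has the stated support and upper bound. Since $|\nabla F_r|\lesssim\Lambda/r$, moving from $x_k$ to $x$ changes $F_{r_k}-F_{r_{k+1}}$ by $O(\delta\Lambda r_k/s)$. Summing over $k$ gives
\[
|F_{r_0}(x)-F_s(x)+2\ip{G_x}\sigma|\lesssim\Lambda\big(\sqrt\delta+1/A+m\Lambda^{-\beta}\big).
\]
Our choices make this at most $\varepsilon\Lambda/2$, and \eqref{eq:start} completes the proof.\qed

\section{Proof of Proposition \ref{pro:sep}}
We may assume that $I(R)$ is large. Fix a small $\varepsilon$ depending only on $d$. For each $s=(8/7)^k\sqrt\Lambda\le1.6R$ with $k\ge0$, apply Proposition \ref{pro:chain} to $O((R/s)^d)$ balls of radius $s$ covering $B_{43R}(z)$. The total probability of failure is at most
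\[
C\sum_s(R/s)^de^{-cI(s)}\le Ce^{-c'I(R)}.
\]
For $d\geq4$ this uses $R\le e^{c''I}$ with $c''$ small. We work outside this event.

Suppose that $B_R(z)$ contains a destroyed point $x$ and a created point $y$. If some created point is within $0.9|x-y|$ of $x$, replace $y$ by it. Do the same with the roles exchanged, and repeat. The distance decreases geometrically, so the process stops inside $B_{43R}(z)$. Let $D$ be the distance of the final pair. Then $B_{0.9D}(x)$ contains no created point, and $B_{0.9D}(y)$ contains no destroyed point. Also $D^2\ge f(x)-g(y)=2\Lambda$, so one of our scales satisfies $0.7D\le s\le0.8D$.

Since $1.1s<0.9D$, we have $\ip{G_x}\sigma\ge0\ge\ip{G_y}\sigma$. Therefore
\[
P_s*(\Lambda-F)(x)\le\varepsilon\Lambda,\qquad P_s*(\Lambda+F)(y)\le\varepsilon\Lambda .
\]
Both $\Lambda-F$ and $\Lambda+F$ are non-negative. Both kernels are at least $cs^{-d}$ on the ball of radius $D/10$ about $(x+y)/2$. Averaging over this ball and adding gives $2\Lambda\le C\varepsilon\Lambda$, which is false for small $\varepsilon$.\qed

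\section{Proof of the Bounds in Theorem \ref{thm:main}}

\subsection{Upper bounds}
Call a cube $q\subset Q$ of side $\ell\geq\sqrt\Lambda$ \emph{good} if $|\sigma|(q)\le C_0\Lambda\ell^{d-2}$. For large $C_0$, and with $2d\ell\le e^{cI}$ if $d\ge4$,
\begin{equation}\label{eq:good}
\Pp(q\text{ is not good})\le Ce^{-cI(\ell)}.
\end{equation}
Indeed, let $z$ be the center of $q$ and $r=d\ell$. Proposition \ref{pro:eq} with $R=2r$ and a small constant $\kappa$ has $u^2\gtrsim I(\ell)$, and gives $|\ip\eta\sigma|\lesssim\Lambda$. By Proposition \ref{pro:sep}, we may assume that $\sigma$ has one sign on $B_{2r}(z)$. Since $\eta\gtrsim\ell^{2-d}$ on $q$, the cube is then good.

\emph{The case $d\le3$.} Let $L\le n$, and let $K\subset Q$ be a cube with side in $[L/2,L]$. We claim that
\begin{equation}\label{eq:moment}
\E\,|\sigma|(K)^2\lesssim L^d .
\end{equation}
This is trivial for bounded $\Lambda$. Otherwise subdivide $K$ dyadically, as long as the side is at least $\sqrt\Lambda$. If all subcubes of side $\ell$ are good, then
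\[
|\sigma|(K)\lesssim\Lambda L^d\ell^{-2}=L^{d/2}(L/\ell)^2.
\]
By \eqref{eq:good}, some subcube of side $\ell$ fails to be good with probability at most $C(L/\ell)^de^{-cL/\ell}$. Use the largest side at which all subcubes are good. If there is none, bound $|\sigma|(K)$ by $X(K)+Y(K)$; this event has probability smaller than any power of $\Lambda$. Summing over the sides proves \eqref{eq:moment}. Partitioning $Q$ into such cubes gives $\theta\lesssim L^{-d/2}=\Lambda^{-d/(4-d)}$.

\emph{The case $d\ge4$.} We may assume that $\Lambda$ is large. Put $\ell_0=e^{cI}/(2d)$. If $n\le\ell_0$, Proposition \ref{pro:sep} with $R=dn$ gives $\theta\le\Pp(U>0)\le Ce^{-cI}$, because destroyed and created points are equal in number. If $n>\ell_0$, partition $Q$ into cubes with side in $[\ell_0/2,\ell_0]$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[
\theta\lesssim\Lambda\ell_0^{-2}+e^{-cI/2}\lesssim e^{-c'I}.
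\]

\subsection{Lower bound for $d\le3$}
Let $r=AL$, with $A$ a large constant. If $\lambda\sqrt N=(L/n)^{(4-d)/2}$ is small enough, $Q$ contains at least $c(n/r)^d$ disjoint balls $B_{2r}(z)$, each of volume at most $N/2$.

For one such ball, let $\eta=\eta_{r,2r}(\cdot-z)$. The sum $\ip\eta{X-Y}$ has second moment of order $r^{4-d}$ and fourth moment $O(r^{8-2d})$. By the Paley--Zygmund inequality, with probability at least $c_1$,
\[
|\ip\eta{X-Y}|\ge cr^{2-d/2}=cA^{2-d/2}\Lambda .
\]
Apply Proposition \ref{pro:eq} with a constant $u$ such that $Ce^{-u^2}\le c_1/2$. Then $\kappa\asymp A^{2-d/2}$, which is admissible for large $A$. Since $|F|\le\Lambda$,
\[
|\ip\eta\sigma-\ip\eta{X-Y}|\lesssim A^{1-d/4}\Lambda .
\]
For large $A$, it follows that $|\sigma|(B_{2r}(z))\gtrsim r^{d/2}$ with probability at least $c_1/2$. Summing over the balls gives $\theta\gtrsim L^{-d/2}$.

\subsection{Lower bounds for $d\ge4$}
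A point of $X$ is destroyed if no point of $Y$ lies within distance $\sqrt{2\Lambda}$. Hence, for $\lambda\le c$,
\[
\theta\ge(1-C\Lambda^{d/2}/N)^N\ge e^{-C'\Lambda^{d/2}}.
\]
This settles $d\ge5$, and also $d=4$ for bounded $\Lambda$.

Now let $d=4$, with $\Lambda$ large and $\Lambda\le c\log N$. Put $r=\sqrt\Lambda$ and $R=re^\Lambda\le n/4$. Take $B_R(z)\subset Q$, and let $\eta=\eta_{r,R}(\cdot-z)$ and $\bar\eta=\eta-N^{-1}\int\eta$. We have $\eta\asymp|x-z|^{-2}$ for $r\le|x-z|\le R/4$. Together with \eqref{eq:der}, this gives
\[
\int_Q\bar\eta^2\asymp\Lambda,\qquad|\bar\eta|\lesssim1/\Lambda,\qquad\int_Q|\bar\eta||\nabla\eta|\lesssim1/r .
\]
Fix a large constant $b$. Let $\tilde\E$ refer to the law in which the $X_i$ have density proportional to $p=1+b\bar\eta\in[\frac12,2]$ and the $Y_j$ remain uniform.

Move $X$ along $\nabla\eta/(4p)$ and $Y$ along $-\nabla\eta/4$ for a time $t$. The densities change by $\mp t\Delta\eta/4+O(t^2)$, and $\int|\Delta\eta|\le2$. The new clouds can thus be coupled with the old ones so that $O(|t|)$ points differ on average. So the expected cost changes by at most $C\Lambda|t|+O(t^2)$. Use $M$ as a competitor and let $t\to0$ from both sides. This gives
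\[
\Big|\tilde\E\sum_{(x,y)\in M}(x-y)\cdot\frac{\nabla\eta(x)/p(x)+\nabla\eta(y)}2\Big|\lesssim\Lambda .
\]
Replacing $p$ by $1$ costs $O(b\sqrt\Lambda/r)=O(b)$. The trapezoid rule costs $O(\Lambda^{3/2}/r)=O(\Lambda)$. Hence $|\tilde\E\ip\eta{X-Y-\sigma}|\lesssim\Lambda+b$.

On the other hand, $\tilde\E\ip\eta{X-Y}=b\int_Q\bar\eta^2\gtrsim b\Lambda$. For large $b$ we get $\tilde\E\ip\eta\sigma\ge\Lambda$. Since $\eta\lesssim 1/\Lambda$, the count $V=\nu_X(B_R(z))$ satisfies $\tilde\E V\ge1$.

The density $Z$ of the tilted law satisfies $\E Z^4=(N^{-1}\int_Qp^4)^N\le e^{C\Lambda}$. Also $\E V^2\lesssim R^8\le e^{C\Lambda}$. By H\"older's inequality,
\[
1\le\E[ZV]\le(\E V)^{1/2}(\E Z^4)^{1/4}(\E V^2)^{1/4},
\]
so $\E V\ge e^{-C\Lambda}$. Summing over disjoint balls gives $\theta\gtrsim R^{-4}e^{-C\Lambda}\ge e^{-C'\Lambda}$.\qed

\section{Proof of Theorem \ref{thm:threshold}}
For the upper bounds, apply Proposition \ref{pro:sep} with $R=dn$. If $d\le3$, it gives $\Pp(U>0)\le Ce^{-c\lambda^2N}$; this bound is trivial for $\Lambda<1$. If $d\ge4$, choose $\Lambda$ so that $I=C\log N$ with $C$ large.

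For the lower bounds, let $\theta'$ be the destroyed fraction at penalty $2\Lambda$. By concavity, $\Cost_{2\Lambda}-\Cost_\Lambda$ has mean at least $2\Lambda N\theta'$. It changes by at most $6\Lambda$ when one point moves, and it vanishes if nothing is destroyed at penalty $\Lambda$. McDiarmid's inequality gives
\[
\Pp(U=0)\le\exp(-N\theta'^2/9).
\]
If $d\le3$ and $\lambda=t/\sqrt N$ with $t$ small, the lower bound in Theorem \ref{thm:main} gives $N\theta'^2\gtrsim t^{-2d/(4-d)}$ for large $N$. For $d=4$ take $\Lambda=c\log N$, and for $d\ge5$ take $\Lambda^{d/2}=c\log N$. In both cases $\theta'\ge N^{-1/4}$ if $c$ is small.\qed

\section{Proof of the Limit in Theorem \ref{thm:main}}\label{app:limit}
Let $d\le3$, $\Lambda\to\infty$ and $L/n\to0$. We use the identity $\Lambda L^{d-2}=L^{d/2}$.

\subsection{The error in the linear equation vanishes}
Fix $\rho>0$, and put $r=\rho L$ and $R=2r$. Let $K$ be the cube of side $4r$ centered at $z$, and suppose that its double $2K$ lies in $Q$. In this subsection, constants may depend on $\rho$. We claim that, uniformly in such $z$,
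\begin{equation}\label{eq:small}
\mathcal E/\Lambda\to0\quad\text{in probability.}
\end{equation}
In \eqref{eq:key} take $t=\pm\tau L^{d/2}$, with $\tau\in(0,1)$ fixed. By \eqref{eq:disc}, the first two terms divided by $|t|$ are at most $(C\tau+o(1))\Lambda$ in probability. Since $\tau$ is arbitrary, it suffices to prove that
\begin{equation}\label{eq:goal}
\E|\Cost(\omega')-\Cost(\omega'')|=o(\Lambda L^{d/2}).
\end{equation}

Split $K$ into cells of side $\delta L$. Obtain $\omega^*$ from $\omega$ by resampling each point of $K$ uniformly in its cell, and put $\Psi(\omega)=\E[\Cost(\omega^*)\mid\omega]$. This depends only on the cell counts and on the points outside $K$.

By \eqref{eq:weakdual}, replacing $X_i$ by $X_i^*$ lowers the cost by at most $f(X_i)-f(X_i^*)$, and similarly for $Y_j$. The one-sided Efron--Stein inequality, conditional on the cell of each point and on the points outside $K$, gives
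\[
\E(\Cost-\Psi)^2\le2\Lambda\,\E S,\qquad S=\sum_i|f(X_i)-f(X_i^*)|+\sum_j|g(Y_j)-g(Y_j^*)| .
\]

Fix $\varepsilon>0$, and let $s=\delta'L$ with $\delta'$ small. The conclusion of Proposition \ref{pro:chain} holds throughout $K$, outside an event of probability at most
\[
\epsilon(\delta'):=C_\varepsilon\,\delta'^{-d}e^{-c_\varepsilon/\delta'} .
\]
With probability tending to one, every ball centered in $2K$ with radius $r'\in[\sqrt\Lambda,L]$ contains $O(r'^d)$ points of $\omega$ and of $\omega^*$. The sum of $G_x(y)$ over the points $x\in K$ of these two configurations is then $O(s^2)$ for every $y$. Since $|\nabla F_s|\lesssim\Lambda/s$,
\[
S\lesssim\Lambda L^d(\varepsilon+\delta/\delta')+s^2|\sigma|(2K).
\]
On the exceptional event, bound $S$ by $2\Lambda(X(K)+Y(K))$. By \eqref{eq:moment},
\[
\limsup\frac{\E S}{\Lambda L^d}\lesssim\varepsilon+\delta/\delta'+\delta'^2+\epsilon(\delta')^{1/2}.
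\]
Choosing $\varepsilon$, then $\delta'$, then $\delta$, we make $\|\Cost-\Psi\|_{L^2}/(\Lambda L^{d/2})$ as small as we wish.

The common law of $\omega'$ and $\omega''$ has a density $Z$ with respect to the law of $\omega$, and $\E Z^2\le\exp(Ct^2r^{-d})\lesssim1$. By the Cauchy--Schwarz inequality, we may therefore replace $\Cost$ by $\Psi$ in \eqref{eq:goal}.

The configurations $\omega'$ and $\omega''$ agree outside $K$. So $|\Psi(\omega')-\Psi(\omega'')|$ is at most $\Lambda$ times the $\ell^1$ distance between their cell counts. For one cell and one cloud, the difference of the counts is a sum of independent centered terms in $\{0,\pm1\}$. A term is non-zero only if the point is resampled or lies within $C|t|r^{1-d}$ of the boundary of the cell. The variance is thus $O(|t|)$. Hence $\E|\Psi(\omega')-\Psi(\omega'')|\le C_\delta\Lambda L^{d/4}$, which proves \eqref{eq:goal}.

\subsection{Subsequential limits}
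Let $z$ be uniform in $Q$ and independent of $\omega$. Put $\hat F=F(z+L\,\cdot)/\Lambda$. Let $\xi,\alpha^+,\alpha^-$ be the images of $X-Y,\nu_X,\nu_Y$ under $x\mapsto(x-z)/L$, divided by $L^{d/2}$. Put $\alpha=\alpha^+-\alpha^-$ and $q=[-\frac12,\frac12]^d$. By reflection symmetry, $\E\alpha^\pm(q)=\theta L^{d/2}$.

These objects are tight: $\hat F$ in the weak-$*$ unit ball of $L^\infty$, $\xi$ in $H^{-d}_{\rm loc}$, and $\alpha^\pm$ in the vague topology. Consider a subsequential limit in law, denoted by the same letters. It is stationary because $L/n\to0$. By the central limit theorem, $\xi$ is white noise of variance $2$. By \eqref{eq:moment}, the masses $\alpha^\pm(q)$ are uniformly integrable. So, along the subsequence,
\[
m:=\E(\alpha^++\alpha^-)(q)=\lim2\theta L^{d/2}.
\]
By \eqref{eq:small}, $\eta_{\rho,2\rho}*(-\frac12\Delta\hat F-\xi+\alpha)=0$ for all $\rho>0$. The normalized kernels form an approximate identity as $\rho\to0$, so \eqref{eq:obstacle} holds.

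Next let $\phi_\delta=P_\delta*P_\delta$. We claim that
\begin{equation}\label{eq:compl}
\E\int_q\phi_\delta*\hat F\,d\alpha\to m\qquad\text{as }\delta\to0 .
\end{equation}
Before taking the limit, apply Proposition \ref{pro:chain} with $s=4\delta L$, and Proposition \ref{pro:sep} with $R=3s$, around $O(\delta^{-d})$ centers. Outside an event of probability $C_\varepsilon\delta^{-d}e^{-c_\varepsilon/\delta}$, every destroyed point $x$ in $z+2Lq$ has no created point in $B_{1.1s}(x)$. Hence $F_s(x)\ge(1-\varepsilon)\Lambda$. Since $\phi_\delta\lesssim P_{4\delta}$ and $1-\hat F\ge0$, \eqref{eq:moment} gives
\[
\E\int_{2q}(1-\phi_\delta*\hat F)\,d\alpha^+\lesssim\varepsilon+\big(C_\varepsilon\delta^{-d}e^{-c_\varepsilon/\delta}\big)^{1/2}.
\]
The same bound holds for $1+\phi_\delta*\hat F$ and $\alpha^-$. By Fatou's lemma, both bounds pass to the limit for the integrals over $q$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves \eqref{eq:compl}.

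\subsection{Uniqueness of the limit}
Take a second limit $(\xi,\hat F',\alpha'^\pm)$, obtained from any admissible sequence $(N,\lambda)$, with total intensity $m'$. Couple the two limits so that they share $\xi$ and are conditionally independent given $\xi$. The joint law is stationary, and $W=\hat F-\hat F'$ satisfies $\frac12\Delta W=\alpha-\alpha'$.

Convolve this equation with $P_\delta$, multiply by $W_\delta=P_\delta*W$, and take expectations. By stationarity and $|\hat F|,|\hat F'|\le1$,
\begin{align*}
\tfrac12\E|\nabla W_\delta(0)|^2&=-\E\int_q\phi_\delta*W\,d(\alpha-\alpha')\\
&\le\Big(m-\E\int_q\phi_\delta*\hat F\,d\alpha\Big)+\Big(m'-\E\int_q\phi_\delta*\hat F'\,d\alpha'\Big).
\end{align*}
The right side tends to zero by \eqref{eq:compl}. So $\nabla W=0$ and $\alpha=\alpha'$. It follows that
\[
m=\lim_{\delta\to0}\E\int_q\phi_\delta*\hat F\,d\alpha'\le m',
\]
and $m=m'$ by symmetry. Thus $\theta L^{d/2}\to a_d:=m/2$. The bounds already proved show that $0<a_d<\infty$.

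\subsection{The constant in the plane}
Let $d=2$. Since $\partial_\Lambda\Cost_\Lambda=2U$ and $\theta\le1$,
\[
\E\,\Cost_{\sqrt n}=2N\int_0^{\sqrt n}\theta\,d\Lambda=(2a_2+o(1))\,N\log\sqrt n .
\]
Theorem \ref{thm:lopt}, whose proof below does not use Theorem \ref{thm:main}, gives $(1/\pi+o(1))N\log\sqrt n$ for the same quantity. Hence $a_2=1/(2\pi)$.\qed

\section{Proof of Theorem \ref{thm:lopt}}
In dilated units, $T=\min(\Lambda,n)$, and here $\Lambda$ may be arbitrarily large. Put $a=\frac N{2\pi}\log T$. We must show that both expectations are $2a+o(a)$. Matched points are at distance at most $\sqrt2\,T$.

\subsection{Upper bound for the cost}
We use the theorem of \cite{AST}: for two samples of $k$ uniform points in the unit square, the optimal perfect matching has expected sum of squared lengths $(1+o(1))\log k/(2\pi)$.

If $\Lambda>n$, this gives $\E\Cost\le2a+o(a)$ directly. Otherwise split $Q$ into squares of side $\ell\in[T/2,T]$. In each square, match optimally the first $k$ points of each cloud, where $k$ is the smaller of the two counts. By Jensen's inequality, this costs at most $(1+o(1))\ell^2\log(\ell^2)/(2\pi)$ on average. The remaining points number $O(\ell)$ on average, and cost $O(\Lambda\ell)=O(\ell^2)$. In both cases,
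\begin{equation}\label{eq:costup}
\E\Cost\le2a+o(a),\qquad\E U\le\frac{\E\Cost}{2\Lambda}\lesssim\frac{N\log T}T .
\end{equation}

\subsection{Correlation with the linear solution}
Let $r=\log^2T$, $R=T/\log^2T$ and $\eta=\eta_{r,R}$. Since $\psi(0)=1/(2\pi)$,
\[
\eta(0)=\frac{\log(R/r)}{2\pi}\sim\frac aN,\qquad\int|\nabla\eta|^2=\int\eta\,(P_r-P_R)=\eta(0)+O(1).
\]
Put $\varphi_X=\eta*X-\int\eta$, and define $\varphi_Y$ in the same way. Reflections affect only the points within distance $R=o(n)$ of $\partial Q$, and each has at most four images in its ball of radius $R$. Also $\int\eta\lesssim R^2\leq N$. Expanding the sums of independent terms therefore gives
\begin{gather}
\E\int_Q\varphi_X\,d(X-Y)\sim a,\qquad\E\int_Q\varphi_Y\,d(X-Y)\sim-a,\label{eq:m1}\\
\E\sum_i|\nabla\varphi_X(X_i)|^2\sim a,\qquad\E\sum_i|\nabla\varphi_Y(X_i)-\nabla\varphi_X(X_i)|^2\sim2a.\label{eq:m2}
\end{gather}

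We claim that, for $\varphi=\varphi_X$ or $\varphi_Y$,
\begin{equation}\label{eq:corr}
\E\sum_{(x,y)\in M}(x-y)\cdot\nabla\varphi(x)=\E\int_Q\varphi\,d(X-Y)+O(N).
\end{equation}
The difference between the two random quantities is $-\int_Q\varphi\,d\sigma$ plus the second-order Taylor errors of the matched pairs. We have $\|\eta\|_2\lesssim R$, $\|D^2\eta\|_2\lesssim1/r$ and $\|D^2\eta\|_\infty\lesssim1/r^2$.

Split $Q$ into squares of side comparable to $T$. Let $J$ be the number of sample points within distance $4T$ of a given square. Within distance $3T$ of that square, the derivatives of $\varphi$ of orders one to three are $O(J)$. Apply \eqref{eq:bern} to $J$ and at the points of a $T^{-3}$-net, with $u^2=C\log T$. Outside an event of probability $T^{-20}$, we obtain
\[
|\varphi|\le R\log T,\qquad|D^2\varphi|\le1/\log T
\]
within distance $3T$ of the square.

The squares where these bounds hold contribute at most $2UR\log T+\Cost/\log T$ in total. This has mean $O(N)$ by \eqref{eq:costup}. Any other square contributes $O(T^2(J+T^2)^2)$. By the Cauchy--Schwarz inequality, this adds $O(T^{-4})$ per square in expectation. This proves \eqref{eq:corr}.

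\subsection{Conclusion}
Let $u_i$ be the displacement of $X_i$ in the matching with $Y$, with $u_i=0$ if $X_i$ is destroyed. Put $v_i=-\nabla\varphi_X(X_i)$ and $V_i=v_i+\nabla\varphi_Y(X_i)$. By \eqref{eq:m1} and \eqref{eq:corr},
\[
\E\sum_i u_i\cdot v_i\sim a,\qquad\E\sum_i u_i\cdot V_i\sim2a .
\]
With \eqref{eq:m2}, this gives
\[
\E\Cost\ge\E\sum_i|u_i|^2\ge\E\sum_i\big(2u_i\cdot V_i-|V_i|^2\big)=2a+o(a).
\]
Together with \eqref{eq:costup}, we obtain $\E\Cost\sim2a$.

For the discrepancy, we have $LOPT\le\sum_i|u_i^1-u_i^2|^2+2\Lambda(U^1+U^2)$. Given $X$, the vectors $u_i^1$ and $u_i^2$ are independent copies of $u_i$, and $v_i$ depends only on $X$. Hence
\begin{align*}
\E\,LOPT&\le2\,\E\sum_i|u_i-v_i|^2+4\Lambda\,\E U\\
&=2\,\E\Cost-4\,\E\sum_i u_i\cdot v_i+2\,\E\sum_i|v_i|^2=2a+o(a).
\end{align*}
Since $LOPT\ge OPT$, the non-negative difference $LOPT-OPT$ has mean $o(a)$.

Finally, $\Cost_\Lambda\ge\Cost_T$. The variable $\Cost_T$ has mean $2a+o(a)$ and, by McDiarmid's inequality, fluctuations of order at most $T\sqrt N\le N=o(a)$. So $OPT\ge a$ with probability tending to one, and $LOPT/OPT\to1$ in probability.\qed

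\end{document}
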